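# On Exact Expressions and Optimal Approximations for Multi-class DNN Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the smallest perturbation that raises the second-order model of the loss of a piecewise linear deep neural network (DNN) to a given threshold. Guo et al. determined its magnitude in binary classification and gave lower bounds for more classes. We give an exact expression for any number of classes and any norm. In the $l_2$ norm, it can always be evaluated by radicals if and only if there are at most three classes. For every $l_s$ norm with $s>2$, we determine the best factor within which the magnitude can be approximated in polynomial time, assuming P ≠ NP. For $l_\infty$ the factor is $\sqrt{\pi/2}$, which improves on the factor $\pi/2$ known from robust optimization. We also obtain sharp connections between four common regularizers.

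**Index Terms**—Deep neural networks, adversarial robustness, regularizations, semidefinite relaxation

## 1 Introduction

Small, carefully chosen changes to an input can alter the prediction of a DNN [1]. Adversarial training [2] is an effective remedy, but an expensive one. A cheaper alternative is to penalize a local property of the network, such as its input-gradient [3], Jacobian [4], curvature [5], or cross-Lipschitz constant [6].

These penalties can be compared through a common measure of robustness: the norm of the smallest perturbation that raises the quadratic model of the loss to a threshold [5]. Guo, Chen, Chen, and Zhang [7] found an analytic expression for this norm in binary classification, where the Hessian has rank one. With more classes, they obtained lower bounds and suggested that an analytic expression might not exist.

In this paper, we settle the multi-class problem. Our contributions are:

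- We give an exact expression for every number of classes $K$ and every norm, containing the binary formulas of [7] as special cases. In the $l_2$ norm, a formula in radicals exists precisely for $K\le3$ (Propositions 3.1 and 3.2).
- We place the four regularizers and the robustness in one sharp chain of inequalities, which strictly improves both multi-class $l_2$ bounds of [7]. We also extend the equivalence of the Jacobian and cross-Lipschitz regularizations to all $K$ and to the training of all layers (Propositions 3.3 and 3.4).
- As our main technical result, we determine the exact approximation threshold for every $l_s$ norm with $2<s\le\infty$ (Proposition 4.1).
- For $l_\infty$ attacks, we show that the standard semidefinite relaxation attains the threshold $\sqrt{\pi/2}\approx1.253$. This holds for arbitrary convex quadratics, for which the best earlier factor known to us is $\pi/2\approx1.571$ [8], [9] (Proposition 4.2).

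## 2 Robustness and Regularizations

### 2.1 Adversarial Perturbations in DNNs

Let the logits $g(\cdot)$ be affine near an instance $\mathbf x\in\mathbb R^n$, as they are almost everywhere in a ReLU network. Biases are allowed. The gradients of the logits form a matrix $V=[\mathbf v_1,\dots,\mathbf v_K]$, whose columns we assume are not all equal. Let $\mathbf p$ be the softmax output, and let the label $y$ satisfy $p_y=\max_jp_j$. The cross-entropy loss $\mathcal L=-\log p_y$ has input-gradient and Hessian [7], [10]
$$\nabla=V(\mathbf p-\mathbf e_y),\qquad H=V(\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^T)V^T.$$

Fix a threshold $\beta$ with $\xi:=\beta-\mathcal L>0$. The choice in [7] is $\beta=\log K$. For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, define
$$Q(\mathbf r):=\nabla^T\mathbf r+\tfrac12\mathbf r^TH\mathbf r,\qquad R:=\min\{\|\mathbf r\|:Q(\mathbf r)\ge\xi\}.\tag{1}$$
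We write $R_s$ for the $l_s$ norm. Thus $R_2$ and $R_\infty$ are the quantities $\|\mathbf r^*\|_2$ and $\|\tilde{\mathbf r}^*\|_\infty$ of [7]. They describe the quadratic model and are not certified radii for the network itself.

Three scalars, which depend only on $p_y$ and $\xi$, will be used throughout:
$$c:=\sqrt{\frac{1-p_y}{p_y}},\qquad \rho:=\sqrt{2\xi+c^2},\qquad \Phi:=\frac1{p_y}\left(\sqrt{1+\frac{2p_y\xi}{1-p_y}}-1\right)=\frac{\rho-c}{\sqrt{p_y(1-p_y)}}.$$

### 2.2 Regularizers and Known Results

The four regularizers are $\|\nabla\|_2^2$, the spectral norm $\|H\|_2$, and
$$\mu^2:=\|V\|_F^2,\qquad \nu^2:=\frac1{K^2}\sum_{i,j=1}^K\|\mathbf v_i-\mathbf v_j\|_2^2 .$$
The main result of [7] states that, for $K=2$,
$$R_2=\frac{\Phi}{\|\mathbf v_1-\mathbf v_2\|_2},\qquad R_\infty=\frac{\Phi}{\|\mathbf v_1-\mathbf v_2\|_1}.\tag{2}$$
For more classes, [7, Proposition 4.1] bounds $R_2$ from below by the positive root of $C_1t+C_2t^2/2=\xi$, where
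$$C_1=2(1-p_y)\mu,\qquad C_2=2p_y(1-p_y)\mu^2\quad\text{or}\quad C_2=\tfrac12K(K-1)p_y(1-p_y)\nu^2.\tag{3}$$

Moosavi-Dezfooli et al. [5] bound $R_2$ on both sides using $\nabla$ and the leading eigenpair of $H$. Singla et al. [10] factorize $H$ and study a limit in which it is nearly of rank one. Zhang et al. [11] use the same matrix, viewed as a Fisher information, to measure robustness, and they bound its norm by a Gershgorin argument that we also use.

## 3 Multi-class Classification

### 3.1 Robustness in Multi-class Classification

We start by completing the square, as in iteratively reweighted least squares. Let $B\in\mathbb R^{n\times K}$ have columns $\sqrt{p_j}(\mathbf v_j-V\mathbf p)$, and let $\mathbf a:=\operatorname{diag}(\mathbf p)^{-1/2}(\mathbf p-\mathbf e_y)$.

**Lemma 3.1** (A completed square). *We have $H=BB^T$, $\nabla=B\mathbf a$, and $\|\mathbf a\|_2=c$. Hence $Q(\mathbf r)\ge\xi$ if and only if $\|\mathbf a+B^T\mathbf r\|_2\ge\rho$.*

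Let $h_1\ge\dots\ge h_K=0$ be the eigenvalues of $B^TB$, and let $\alpha_1,\dots,\alpha_K$ be the coordinates of $\mathbf a$ in a corresponding orthonormal eigenbasis.

**Proposition 3.1** (Exact expressions for $R$). *For every $K\ge2$ and every norm,*
$$R=\min_{\mathbf 1^T\mathbf z=0,\ V\mathbf z\ne\mathbf 0}\ \frac{\rho\sqrt{\sum_jz_j^2/p_j}+z_y/p_y}{\big\|\sum_jz_j\mathbf v_j\big\|_*}.\tag{4}$$
*In the $l_2$ norm,*
$$R_2^2=\sup_{0<\tau<1/h_1}\ \tau\Big(\rho^2-\sum_i\frac{\alpha_i^2}{1-h_i\tau}\Big).\tag{5}$$
*The supremum is attained at the root of*
$$\phi(\tau):=\sum_i\frac{\alpha_i^2}{(1-h_i\tau)^2}=\rho^2\tag{6}$$
*if the interval contains one. Otherwise it is the limit as $\tau\to1/h_1$.*

See Appendix A for the proofs. Eq. (4) follows from norm duality, and Eq. (5) applies the classical trust-region argument [12] to Lemma 3.1.

Eq. (4) retains the structure found in [7]. Its numerator involves only the prediction probabilities and the threshold, and its denominator is the local Lipschitz constant of a contrast between logits. For $K=2$ there is only one contrast up to scaling, and we recover Eq. (2), now for all norms. For larger $K$, the next result shows when Eq. (6) can be eliminated.

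**Proposition 3.2** (Existence of an expression in radicals). *For $K\le3$, the value $R_2$ can be expressed by radicals in $V$, $\mathbf p$, and $\xi$. For every $K\ge4$, there is an instance with algebraic $V$, rational $\mathbf p$, and $\beta=\log K$ for which $R_2$ lies in no radical extension of $\overline{\mathbb Q}(\xi)$.*

It is well known that the distance to an ellipsoid in three dimensions leads to a sextic [13]. Appendix B realizes such a sextic by a classifier and shows that its Galois group is $S_6$.

### 3.2 Regularizations in Multi-class Classification

We next ask how much each regularizer reveals about $R$. Let $h:=\max_{\|\mathbf r\|\le1}\mathbf r^TH\mathbf r$, which equals $\|H\|_2$ in the $l_2$ case. A bound with a zero denominator is read as $+\infty$.

**Proposition 3.3** (A sharp chain of inequalities). *For every norm,*
$$\frac{\rho-c}{\sqrt h}\le R\le\min\left\{\sqrt{\frac{2\xi}{h}},\ \frac{c(\rho-c)}{\|\nabla\|_*}\right\},\tag{7}$$
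*and each of these three bounds is attained for every $K\ge3$, $\mathbf p$, and $\xi$. In the $l_2$ norm,*
$$\frac{\Phi}{\sqrt2\,\mu}\le\frac{\Phi}{\sqrt K\,\nu}\le\frac{\sqrt{p_y(1-p_y)}\,\Phi}{\sqrt{\|H\|_2}}\le R_2\le\frac{(1-p_y)\Phi}{\|\nabla\|_2}.\tag{8}$$
*For every $K$, $\xi$, and $p_y\ge1/2$, the ratio of the two ends of Eq. (8) can be arbitrarily close to one.*

The proof is in Appendix C. In the $l_2$ case, the two curvature bounds can also be obtained by combining [5] with Lemma 3.1.

**Comparison with earlier bounds:** The term $\Phi/(\sqrt K\nu)$ is the positive root of $C_1t+C_2t^2/2=\xi$ for
$$C_1=(1-p_y)\sqrt K\nu,\qquad C_2=Kp_y(1-p_y)\nu^2.$$
Since $K\nu^2\le2\mu^2$, it strictly exceeds both bounds from Eq. (3) whenever $K\ge3$. Its ratio to the second of them tends to $\sqrt{(K-1)/2}$ as $p_y\to1$.

**Curvature vs. input-gradient:** By Eq. (7), curvature and confidence determine $R$ within a factor $\sqrt{(\rho+c)/(\rho-c)}$, whatever the rank of $H$. For $\beta=\log10$ and $p_y=0.99$, this factor is below $1.05$. The input-gradient gives no lower bound for $K\ge3$, because $\nabla$ can vanish while $V$ is arbitrarily large.

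**Jacobian vs. cross-Lipschitz:** Guo et al. proved that these two regularizations are equivalent when $K=2$ and only the last layer is trained, and they observed similar behavior in broader experiments. Their centering argument extends as follows. Write $g(\mathbf x)=W^Tf_\vartheta(\mathbf x)+\mathbf b$, where the feature map $f_\vartheta$ is differentiable at the training inputs. For $\lambda\ge0$, consider the training averages
$$\mathcal L_J:=\mathbb E[\mathcal L+\lambda\mu^2],\qquad\mathcal L_C:=\mathbb E[\mathcal L+\lambda K\nu^2/2].$$

**Proposition 3.4** (An equivalence for all layers). *For every $K$, the objectives $\mathcal L_J$ and $\mathcal L_C$ have the same infimum over $(\vartheta,W,\mathbf b)$, and their minimizers realize the same probability functions. If $W\mathbf 1=\mathbf 0$ at initialization, then gradient descent with the same step sizes and mini-batches gives identical iterates for both objectives, provided $f_\vartheta$ and its input Jacobian are differentiable in $\vartheta$ at those iterates.*

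The proof is in Appendix D.

## 4 Non-Euclidean Attacks

Eq. (5) makes $R_2$ easy to compute. We now consider $R_s$ for a fixed $s\in(2,\infty]$, with rational $V$, $\mathbf p$, and $\xi$ as the input. Let $1/s+1/q=1$, and let $\gamma_q:=(\mathbb E|G|^q)^{1/q}$ for a standard Gaussian $G$. In particular, $1/\gamma_1=\sqrt{\pi/2}$.

When $\nabla=\mathbf 0$, the problem is that of computing an operator norm $\|A\|_{s\to2}$. Nesterov [14] and Steinberg [15] approximate this norm within $1/\gamma_q$. We use the matching hardness result of Bhattiprolu et al. [16, Theorem 1.3], which for $s=\infty$ is due to Briët et al. [17].

**Lemma 4.1** [16]. *For $s\in(2,\infty]$, it is NP-hard to approximate $\|A\|_{s\to2}$ within any constant factor smaller than $1/\gamma_q$.*

The difficulty lies in the linear term. For $s=\infty$, one can absorb $\mathbf a$ as an extra column and approximate the maximum of $\|\mathbf a+B^T\mathbf r\|_2$, as Kulmburg et al. do for containment problems [18]. This controls the error in $\rho$ rather than in the radius, and it yields no upper bound on $R_\infty$ when $\gamma_1\rho\le c$. For the radius itself, the factor $\pi/2$ is known for convex quadratics on a box [8], [9], and $O(\sqrt{\log n})$ is known for indefinite ones [19]. We show that the linear term does not change the threshold.

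**Proposition 4.1** (The approximation threshold of $R_s$). *Fix $s\in(2,\infty]$.*

*(i) For every fixed $\delta>0$, a deterministic polynomial-time algorithm returns $\hat R$ with*
$$\hat R\le R_s\le\frac{1+\delta}{\gamma_q}\hat R.$$

*(ii) Achieving any constant factor smaller than $1/\gamma_q$ is NP-hard, even for affine classifiers with any prescribed rational $p_y\in(0,1)$ and $\xi>0$.*

The proof, in Appendix E, uses the following elementary fact.

**Lemma 4.2** (Moments of a shifted Gaussian). *If $Z$ is Gaussian with arbitrary mean and $1\le q\le2$, then $(\mathbb E|Z|^q)^{1/q}\ge\gamma_q(\mathbb EZ^2)^{1/2}$.*

Gaussian rounding incurs an additional loss when the length of the sampled vector fluctuates. We remove this loss by solving a sequence of relaxations, each of which forbids variance along the leading directions of the previous ones. A suitable average of the solutions then has a covariance of small spectral norm. The search over those directions is in the spirit of subspace enumeration [20].

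The running time of this algorithm grows very rapidly with $1/\delta$. For $l_\infty$ attacks, the usual relaxation is already enough. Define
$$\eta(\epsilon):=\max_{\|\mathbf r\|_\infty\le\epsilon}Q(\mathbf r),\qquad
\hat\eta(\epsilon):=\max_{X\succeq\mathbf m\mathbf m^T,\ X_{ii}\le\epsilon^2}\ \nabla^T\mathbf m+\tfrac12\operatorname{tr}(HX).$$

**Proposition 4.2** (An optimal guarantee for $l_\infty$ attacks). *For every vector $\nabla$, every $H\succeq0$, and every $\epsilon\ge0$,*
$$\eta(\epsilon)\le\hat\eta(\epsilon)\le\eta\big(\sqrt{\pi/2}\,\epsilon\big),\tag{9}$$
*and the constant cannot be reduced. For a classifier, $\hat R:=\min\{\epsilon:\hat\eta(\epsilon)\ge\xi\}$ therefore satisfies $\hat R\le R_\infty\le\sqrt{\pi/2}\,\hat R$. Moreover, $\hat\eta$ is given by a concave maximization over $K\times K$ matrices:*
$$\sqrt{2\hat\eta(\epsilon)+c^2}=\max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \sqrt{\mathbf a^TY\mathbf a}+\epsilon\sum_{i=1}^n\sqrt{(BYB^T)_{ii}}.\tag{10}$$

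See Appendix F for the proof. The multi-class $l_\infty$ bound in [7, Eq. (40)] can be too small by a factor $\sqrt n$, as happens for $\nabla=\mathbf 0$ and $H=\mathbf e_1\mathbf e_1^T$. The same example loses a factor $\sqrt n$ if the box is replaced by an enclosing $l_2$ ball, as in [21]. The factor in Proposition 4.2 is independent of $n$, $K$, and $p_y$.

## 5 Conclusions

We have extended the analysis of second-order adversarial perturbations from two classes to any number of classes. In summary:

- The robustness has an exact expression in every norm, and its $l_2$ version has a formula in radicals precisely for $K\le3$.
- For confident predictions, curvature nearly determines the robustness. The Jacobian and cross-Lipschitz regularizations give sharp lower bounds and remain equivalent when all layers are trained.
- For $l_s$ attacks with $s>2$, the approximation threshold is exactly $1/\gamma_q$, and the standard relaxation attains it for $s=\infty$.

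We leave open whether a single relaxation attains the threshold for finite $s$.

## References

[1] C. Szegedy et al., "Intriguing properties of neural networks," in *ICLR*, 2014.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, "Towards deep learning models resistant to adversarial attacks," in *ICLR*, 2018.

[3] A. S. Ross and F. Doshi-Velez, "Improving the adversarial robustness and interpretability of deep neural networks by regularizing their input gradients," in *AAAI*, 2018.

[4] D. Jakubovitz and R. Giryes, "Improving DNN robustness to adversarial attacks using Jacobian regularization," in *ECCV*, 2018.

[5] S.-M. Moosavi-Dezfooli, A. Fawzi, J. Uesato, and P. Frossard, "Robustness via curvature regularization, and vice versa," in *CVPR*, 2019.

[6] M. Hein and M. Andriushchenko, "Formal guarantees on the robustness of a classifier against adversarial manipulation," in *NeurIPS*, 2017.

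[7] Y. Guo, L. Chen, Y. Chen, and C. Zhang, "On connections between regularizations for improving DNN robustness," arXiv:2007.02209, 2020.

[8] A. Ben-Tal, A. Nemirovski, and C. Roos, "Robust solutions of uncertain quadratic and conic-quadratic problems," *SIAM J. Optim.*, vol. 13, 2002.

[9] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, 2002.

[10] S. Singla, E. Wallace, S. Feng, and S. Feizi, "Understanding impacts of high-order loss approximations and features in deep learning interpretation," in *ICML*, 2019.

[11] C. Zhang, X. Li, J. Wang, Q. Wang, E. G. Lim, and X. Jin, "Measuring model robustness via Fisher information: Spectral bounds, theoretical guarantees, and practical algorithms," arXiv:2606.04767, 2026.

[12] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, 1983.

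[13] J. C. Hart, "Distance to an ellipsoid," in *Graphics Gems IV*, 1994.

[14] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[15] D. Steinberg, "Computation of matrix norms with applications to robust optimization," Master's thesis, Technion, 2005.

[16] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, "Inapproximability of matrix $p\to q$ norms," arXiv:1802.07425, 2018.

[17] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," in *FOCS*, 2015.

[18] A. Kulmburg, L. Schäfer, and M. Althoff, "Approximability of the containment problem for zonotopes and ellipsotopes," arXiv:2404.11185, 2024.

[19] P. Awasthi, A. Dutta, and A. Vijayaraghavan, "On robustness to adversarial examples and polynomial optimization," in *NeurIPS*, 2019.

[20] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," in *FOCS*, 2010.

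[21] A. Ma, F. Faghri, N. Papernot, and A. Farahmand, "SOAR: Second-order adversarial regularization," arXiv:2004.01832, 2020.

[22] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

## Appendix A: Proof of Lemma 3.1 and Proposition 3.1

*Proof of Lemma 3.1.* Both $H$ and $BB^T$ equal the covariance of $\mathbf v_j$ when $j$ is drawn from $\mathbf p$. The entries of $\mathbf p-\mathbf e_y$ sum to zero, so $B\mathbf a=V(\mathbf p-\mathbf e_y)=\nabla$. Also,
$$\|\mathbf a\|_2^2=(1-p_y)+(1-p_y)^2/p_y=c^2.$$
Thus $\|\mathbf a+B^T\mathbf r\|_2^2=c^2+2Q(\mathbf r)$. ∎

*Proof of Proposition 3.1.* For $t\ge0$, duality gives
$$\max_{\|\mathbf r\|\le t}\|\mathbf a+B^T\mathbf r\|_2=\max_{\|\mathbf w\|_2=1}\big(\mathbf a^T\mathbf w+t\|B\mathbf w\|_*\big).$$
We have $R\le t$ exactly when this value is at least $\rho$. Since $\rho>\|\mathbf a\|_2$, it follows that
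$$R=\min_{B\mathbf w\ne\mathbf 0}\frac{\rho\|\mathbf w\|_2-\mathbf a^T\mathbf w}{\|B\mathbf w\|_*}.\tag{11}$$
The vector $\sqrt{\mathbf p}$ is orthogonal to $\mathbf a$ and lies in the kernel of $B$, so we may restrict to $\mathbf w\perp\sqrt{\mathbf p}$. Put $z_j=\sqrt{p_j}\,w_j$. Then $\mathbf 1^T\mathbf z=0$, $B\mathbf w=V\mathbf z$, and $\mathbf a^T\mathbf w=-z_y/p_y$. This proves Eq. (4).

By the singular value decomposition, $R_2^2$ is the minimum of $\sum_ix_i^2$ subject to $\sum_i(\alpha_i+\sqrt{h_i}x_i)^2\ge\rho^2$. For $0<\tau<1/h_1$,
$$x_i^2-\tau(\alpha_i+\sqrt{h_i}x_i)^2\ge-\frac{\tau\alpha_i^2}{1-h_i\tau},\quad\text{with equality at }x_i=\frac{\tau\sqrt{h_i}\,\alpha_i}{1-h_i\tau}.\tag{12}$$
Summing over $i$ shows that $R_2^2$ is at least the supremum in Eq. (5). At the point of equality, the left side of the constraint equals $\phi(\tau)$. Hence a root of Eq. (6) gives a feasible point attaining the bound.

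Suppose there is no root. Since $\phi(0)=c^2<\rho^2$, we have $\phi<\rho^2$ on the whole interval, so $\alpha_i=0$ whenever $h_i=h_1$. Set $\tau=1/h_1$, and choose $x_i$ as in Eq. (12) when $h_i<h_1$. For the remaining indices, the left side of Eq. (12) vanishes identically. We can therefore choose these coordinates so that the constraint holds with equality. Then $\sum_ix_i^2$ equals the limit of the expression in Eq. (5). ∎

## Appendix B: Proof of Proposition 3.2

*Proof.* If $K\le3$, then $B^TB$ has rank at most two, and its eigenvalues and eigenvectors are obtained using square roots. Eq. (6) has degree at most four after clearing denominators. Both cases of Proposition 3.1 thus give expressions in radicals.

**The instance.** For $K\ge4$, take $p_y=64/85$ and let the other probabilities be equal, so that $c^2=21/64$. Put $(d_1,d_2,d_3)=(1,2,4)$ and $\alpha_i=1/(2d_i)$. Then $\sum_{i\le3}\alpha_i^2=c^2$.

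Since $K-1\ge3$, the Gram–Schmidt process and a reflection give orthonormal algebraic vectors $\mathbf u_1,\mathbf u_2,\mathbf u_3\perp\sqrt{\mathbf p}$ with $\mathbf a=\sum_i\alpha_i\mathbf u_i$. Let $B$ have rows $\mathbf u_i^T/\sqrt{d_i}$, and let $V=B\operatorname{diag}(\mathbf p)^{-1/2}$. As $V\mathbf p=\mathbf 0$, this $B$ is the matrix of Lemma 3.1, and $h_i=1/d_i$ for $i\le3$.

Since $\alpha_1\ne0$, Eq. (6) has a root $\tau\in(0,1)$. By Eq. (12), $R_2^2=\chi(\tau)$, where
$$\phi(\tau)=\frac14\sum_{i=1}^3\frac1{(\tau-d_i)^2},\qquad\chi(\tau)=\frac14\sum_{i=1}^3\frac{\tau^2}{d_i(\tau-d_i)^2}.$$
The number $\xi=\log(64K/85)$ is transcendental by the Hermite–Lindemann theorem. Hence so is $\tau$, and we may treat it as an indeterminate. We have $\overline{\mathbb Q}(\xi)=\overline{\mathbb Q}(\phi)$. The extension $\overline{\mathbb Q}(\tau)/\overline{\mathbb Q}(\phi)$ has degree six, and the Galois group $\mathcal G$ of its normal closure is the monodromy group of $\phi$.

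**No translate of $\phi$ is a square.** Suppose $4(\phi-v)=f^2$ for some $v\in\mathbb C$ and $f\in\mathbb C(\tau)$. Then $f=f_0+\sum_i\sigma_i/(\tau-d_i)$, with $f_0$ constant and $\sigma_i=\pm1$. The integer $\sigma=\sum_i\sigma_i$ is odd. Comparing coefficients of $\tau^{-1}$ at infinity gives $f_0\sigma=0$, so $f_0=0$. Comparing coefficients of $\tau^{-2}$ then gives $\sigma^2=3$, which is impossible.

**The group contains a transposition.** The numerator of $\phi$ is a real quartic without real roots. If it had a multiple root, the conjugate root would also be multiple, and $\phi$ would be a square. Thus $\phi$ has four simple zeros and a double zero at infinity. Its monodromy around $0$ is a transposition.

**The group is primitive.** Otherwise, Lüroth's theorem gives $\phi=f_1\circ f_2$ with degrees two and three in some order.

Suppose $\deg f_2=2$. Then $\phi$ is invariant under a nontrivial Möbius involution. This involution fixes infinity, the only multiple zero, so it has the form $\tau\mapsto\text{const}-\tau$. No such map preserves the set of poles $\{1,2,4\}$.

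Suppose $\deg f_1=2$. A simple pole of $f_1$ would have a fiber under $f_2$ of total multiplicity three in which every point has multiplicity two, which is impossible. So $f_1$ has a double pole, and after a Möbius change of variable it is a quadratic polynomial. A translate of $\phi$ is then a square, a contradiction.

A primitive group containing a transposition is the full symmetric group, so $\mathcal G=S_6$.

Finally, if $\chi$ were a rational function of $\phi$, then $\chi/\phi$ would have the same limit at all three poles. These limits are $1$, $2$, and $4$. By primitivity, $\overline{\mathbb Q}(\xi,R_2^2)=\overline{\mathbb Q}(\tau)$. Since $S_6$ is not solvable, this field lies in no radical extension of $\overline{\mathbb Q}(\xi)$. ∎

## Appendix C: Proof of Proposition 3.3

*Proof.* Every feasible $\mathbf r$ satisfies $\rho\le\|\mathbf a+B^T\mathbf r\|_2\le c+\sqrt h\|\mathbf r\|$. This is the lower bound in Eq. (7).

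Along a direction attaining $h$, with its sign chosen so that $\nabla^T\mathbf r\ge0$, we have $Q(\mathbf r)\ge h\|\mathbf r\|^2/2$. Along a direction with $\nabla^T\mathbf r=\|\nabla\|_*\|\mathbf r\|$, we have
$$\|\mathbf a+B^T\mathbf r\|_2\ge\mathbf a^T(\mathbf a+B^T\mathbf r)/c=c+\|\nabla\|_*\|\mathbf r\|/c.$$
These give the two upper bounds.

If $\mathbf v_j-\mathbf v_y=\mathbf d$ for all $j\ne y$, then $\nabla=(1-p_y)\mathbf d$ and $H=p_y(1-p_y)\mathbf d\mathbf d^T$, so the lower bound equals the second upper bound. For $K\ge3$, we can also choose $V\ne0$ with $\mathbf v_y=V\mathbf p=\mathbf 0$. Then $\nabla=\mathbf 0$, and the first upper bound is attained.

Let $P=I-\mathbf 1\mathbf 1^T/K$. Expanding the squares gives
$$K\nu^2/2=\|VP\|_F^2=\mu^2-\|V\mathbf 1\|_2^2/K.\tag{13}$$
The $j$-th absolute row sum of $\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^T$ is $2p_j(1-p_j)$. This is at most $2p_y(1-p_y)$, because $p_j\le\min\{p_y,1-p_y\}$ for $j\ne y$. Replacing $V$ by $VP$ does not change $H$, so
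$$\|H\|_2\le2p_y(1-p_y)\|VP\|_F^2=p_y(1-p_y)K\nu^2 .$$
Together with Eqs. (7) and (13), this proves Eq. (8).

For the last claim, take a unit vector $\mathbf u$ and one class $j\ne y$. Set $\mathbf v_j=\mathbf u$, $\mathbf v_y=-\mathbf u$, and all other columns to zero. The left end of Eq. (8) is $\Phi/2$, and the right end tends to $\Phi/2$ as $p_j\to1-p_y$. ∎

## Appendix D: Proof of Proposition 3.4

*Proof.* We have $V=A_\vartheta W$, where $A_\vartheta$ is the transposed input Jacobian of $f_\vartheta$. By Eq. (13),
$$\mathcal L_J-\mathcal L_C=\frac\lambda K\,\mathbb E\|A_\vartheta W\mathbf 1\|_2^2.\tag{14}$$
Adding a common vector to all columns of $W$ changes neither the probabilities nor $\nu$. Hence
$$\mathcal L_J(\vartheta,WP,\mathbf b)=\mathcal L_C(\vartheta,W,\mathbf b)\le\mathcal L_J(\vartheta,W,\mathbf b).$$
The infima therefore agree, and every minimizer of $\mathcal L_J$ minimizes $\mathcal L_C$. Conversely, replacing $W$ by $WP$ turns a minimizer of $\mathcal L_C$ into a minimizer of $\mathcal L_J$ with the same probabilities.

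When $W\mathbf 1=\mathbf 0$, the right side of Eq. (14) has zero gradient in all parameters, so the two updates coincide. The invariance above gives $(\nabla_W\mathcal L_C)\mathbf 1=\mathbf 0$, so the update preserves $W\mathbf 1=\mathbf 0$. Both facts hold for each mini-batch, and induction completes the proof. ∎

## Appendix E: Proof of Lemma 4.2 and Proposition 4.1

*Proof of Lemma 4.2.* Let $Z\sim\mathcal N(m,\sigma^2)$ and $Z_0\sim\mathcal N(0,m^2+\sigma^2)$. Since $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$, every $t>0$ satisfies
$$\mathbb Ee^{-tZ^2}=\frac{\exp\big(-tm^2/(1+2t\sigma^2)\big)}{\sqrt{1+2t\sigma^2}}\le\frac1{\sqrt{1+2t(\sigma^2+m^2)}}=\mathbb Ee^{-tZ_0^2}.$$
For $q<2$, the function $|x|^q$ is a positive constant times $\int_0^\infty(1-e^{-tx^2})t^{-1-q/2}\,dt$. Hence $\mathbb E|Z|^q\ge\mathbb E|Z_0|^q$, as claimed. The case $q=2$ is an identity. ∎

*Proof of Proposition 4.1(i).* Fix an integer $N\ge3$, to be chosen in terms of $\delta$ alone, and put $\theta=1/N$.

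**Step 1: Fixing the component along $\mathbf a$.** Let the columns of $O$ be an orthonormal basis of $\mathbf a^\perp$. In Eq. (11), we may assume $\mathbf a^T\mathbf w\ge0$. By scaling and continuity, it suffices to consider $\mathbf w=t\mathbf a/c+O\mathbf u$ with $t>0$ and $\|\mathbf u\|_2=1$. A convex function attains its maximum over a ball on the sphere, so
$$R_s=\inf_{t>0}\frac{D(t)}{F(t)},\qquad D(t):=\rho\sqrt{1+t^2}-ct,\qquad F(t):=\max_{\|\mathbf u\|_2\le1}\|t\nabla/c+BO\mathbf u\|_q .$$
The function $F$ is even and convex, and hence nondecreasing for $t\ge0$. Both $F(t)/t$ and $D(t)/t$ are nonincreasing.

Use the grid $t_i=\theta(1+\theta)^i$, ending at its first point $T\ge\sqrt{\rho/(\theta(\rho-c))}$. Its size is polynomial in the input length. Every $t>0$ falls into one of three cases.

- If $t_i\le t\le t_{i+1}$, then $D(t_{i+1})\le(1+\theta)D(t)$ and $F(t_{i+1})\ge F(t)$.
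- If $t<\theta$, then $D(t)\ge(1-\theta)\rho$, $D(\theta)\le(1+\theta)\rho$, and $F(\theta)\ge F(t)$.
- If $t>T$, then $D(t)/t\ge\rho-c$, $D(T)/T\le(1+\theta)(\rho-c)$, and $F(T)/T\ge F(t)/t$.

Consequently,
$$R_s\le\min_i\frac{D(t_i)}{F(t_i)}\le\frac{1+\theta}{1-\theta}R_s.\tag{15}$$

It remains to approximate a quantity of the form $F=\max_{\|\mathbf u\|_2\le1}\|\mathbf b+M\mathbf u\|_q$. By symmetry and convexity, $\|\sigma\mathbf b+M\mathbf u\|_q\le F$ whenever $|\sigma|\le1$ and $\|\mathbf u\|_2\le1$. Thus, for all $\mathbf u$,
$$\|M\mathbf u\|_q\le F\|\mathbf u\|_2,\qquad\|\mathbf b+M\mathbf u\|_q\le F\max\{1,\|\mathbf u\|_2\}.\tag{16}$$
Moreover, $F$ is a norm of the matrix $[\mathbf b,M]$ and is within a polynomial factor of its largest absolute entry. Rounding this matrix to polynomially many bits therefore causes an arbitrarily small relative error, which we absorb into $\delta$.

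**Step 2: A relaxation without variance on a subspace.** Call $(\mathbf m,\Sigma)$ admissible if $\Sigma\succeq0$ and $\|\mathbf m\|_2^2+\operatorname{tr}\Sigma\le1$. Define
$$S(\mathbf m,\Sigma):=\Big(\sum_i\big[(\mathbf b+M\mathbf m)_i^2+(M\Sigma M^T)_{ii}\big]^{q/2}\Big)^{1/q}.$$
Each bracket is affine in $(\mathbf m,X)$, where $X=\Sigma+\mathbf m\mathbf m^T$. Since $1\le q\le2$, the function $S$ is concave in $(\mathbf m,X)$. The admissible set is convex in these variables.

Given a subspace $U$ of bounded dimension, we can find in polynomial time an admissible pair with
$$\Sigma U=\{\mathbf 0\},\qquad S(\mathbf m,\Sigma)\ge(1-2\theta)F.\tag{17}$$
To do so, enumerate the points $\mathbf m_0$ in the unit ball of $U$ that lie on a rectangular lattice whose cells have diameter at most $\theta$. For each of them, write $\mathbf m=\mathbf m_0+\mathbf m'$ with $\mathbf m'\perp U$, and maximize $S$ over $\mathbf m'$ and $X'=\Sigma+\mathbf m'\mathbf m'^T$ supported on $U^\perp$. The constraints are $X'\succeq\mathbf m'\mathbf m'^T$ and $\operatorname{tr}X'\le1-\|\mathbf m_0\|_2^2$. Solve these convex programs to additive accuracy $\theta F$ by the ellipsoid method, and keep the best solution.

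To verify Eq. (17), take a maximizer defining $F$ and round its coordinates in $U$ toward zero. The resulting point stays in the unit ball and moves by at most $\theta$. With $\Sigma=0$, it is feasible for one of the programs, and its value is at least $(1-\theta)F$ by Eq. (16).

**Step 3: The iteration.** By Ramsey's theorem, there is an integer $L=L(N)$ such that every coloring of the pairs of $L$ points with $2N$ colors has a monochromatic subset of size $N$.

Start with $U_1=\{\mathbf 0\}$. For $k=1,\dots,L$, carry out the following:

1. Compute $(\mathbf m_k,\Sigma_k)$ satisfying Eq. (17) for $U_k$.
2. Compute a symmetric $\tilde\Sigma_k$ of rank at most $2N$ with $\|\Sigma_k-\tilde\Sigma_k\|_2\le\theta$.
3. Set $U_{k+1}=U_k+\operatorname{range}(\tilde\Sigma_k)$.

For the second operation, discard the eigenvalues below $\theta/2$. At most $2N$ remain because $\operatorname{tr}\Sigma_k\le1$, and the slack allows for numerical error. All subspaces have dimension at most $2NL$, so the iteration takes polynomial time. Let $S_*:=\min_kS(\mathbf m_k,\Sigma_k)$. By construction, $S_*\ge(1-2\theta)F$.

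**Step 4: An average with small covariance.** For $k<l$ we have $\Sigma_l\tilde\Sigma_k=0$, and hence
$$\operatorname{tr}(\Sigma_k\Sigma_l)=\operatorname{tr}\big((\Sigma_k-\tilde\Sigma_k)\Sigma_l\big)\le\theta.\tag{18}$$
Divide $[-1,1]$ into $2N$ intervals of length $\theta$, and color $\{k,l\}$ by the interval containing $\mathbf m_k^T\mathbf m_l$. Let $\mathcal I$ be a monochromatic set of size $N$. Averaging over $\mathcal I$ in the variables $(\mathbf m,X)$ gives the admissible pair
$$\bar{\mathbf m}=\frac1N\sum_{k\in\mathcal I}\mathbf m_k,\qquad
\bar\Sigma=\frac1N\sum_{k\in\mathcal I}\Sigma_k+\frac1N\sum_{k\in\mathcal I}(\mathbf m_k-\bar{\mathbf m})(\mathbf m_k-\bar{\mathbf m})^T.$$
By concavity, $S(\bar{\mathbf m},\bar\Sigma)\ge S_*$.

By Eq. (18), the first term of $\bar\Sigma$ has squared Frobenius norm at most $1/N+\theta=2\theta$.

For the second term, write the Gram matrix of $(\mathbf m_k)_{k\in\mathcal I}$ as $\kappa\mathbf 1\mathbf 1^T+E$, with $\kappa$ in the common interval. The entries of $E$ are bounded in absolute value by $2$ on the diagonal and by $\theta$ elsewhere, so $\|E\|_2\le3$. The centered vectors have Gram matrix $P_NEP_N$, where $P_N=I-\mathbf 1\mathbf 1^T/N$. The second term therefore has spectral norm at most $3/N$. We conclude that
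$$\|\bar\Sigma\|_2\le\omega:=\sqrt{2\theta}+3\theta .$$

**Step 5: Gaussian rounding.** Let $\mathbf u\sim\mathcal N(\bar{\mathbf m},\bar\Sigma)$. Then $\mathbb E\|\mathbf u\|_2^2\le1$, and
$$\operatorname{Var}\|\mathbf u\|_2^2=4\bar{\mathbf m}^T\bar\Sigma\bar{\mathbf m}+2\operatorname{tr}\bar\Sigma^2\le4\omega .$$
Hence $\mathbb E\max\{1,\|\mathbf u\|_2^2\}\le1+2\sqrt\omega$. Apply Lemma 4.2 to each coordinate of $\mathbf b+M\mathbf u$, and then use Eq. (16) and $q\le2$:
$$\gamma_qS_*\le\gamma_qS(\bar{\mathbf m},\bar\Sigma)\le\big(\mathbb E\|\mathbf b+M\mathbf u\|_q^q\big)^{1/q}\le F\sqrt{1+2\sqrt\omega}.$$
Thus $\hat F:=S_*/(1-2\theta)$ satisfies
$$F\le\hat F\le\frac{\sqrt{1+2\sqrt\omega}}{(1-2\theta)\gamma_q}F.$$

The algorithm returns $\hat R:=\frac{1-\theta}{1+\theta}\min_iD(t_i)/\hat F(t_i)$. By Eq. (15),
$$\hat R\le R_s\le\frac{(1+\theta)\sqrt{1+2\sqrt\omega}}{(1-\theta)(1-2\theta)}\cdot\frac{\hat R}{\gamma_q}.$$
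The first factor tends to one as $N\to\infty$, which proves (i). ∎

*Proof of Proposition 4.1(ii).* Let $A$ be a nonzero rational matrix with $m$ rows. By appending zero rows, we may assume $(1-p_y)/(2m)<p_y$. Take $K=2m+1$ and $\mathbf v_y=\mathbf 0$, and let the other columns of $V$ be the rows of $A$ and their negatives. Give each of these classes probability $(1-p_y)/(2m)$. An affine classifier with biases $\log p_j$ realizes these data at $\mathbf x=\mathbf 0$.

We have $\nabla=\mathbf 0$ and $H=(1-p_y)A^TA/m$, so
$$R_s=\frac{\sqrt{2m\xi/(1-p_y)}}{\|A\|_{s\to2}}.$$
The claim follows from Lemma 4.1. ∎

## Appendix F: Proof of Proposition 4.2

We adapt Rietz's argument for homogeneous positive semidefinite forms, as presented in [22]. The shifted Gaussian below is also used in [19]. The new step is to replace each coordinate by a bounded variable while preserving both its mean and its linear component.

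*Proof.* Taking $(\mathbf m,X)=(\mathbf r,\mathbf r\mathbf r^T)$ shows that $\eta(\epsilon)\le\hat\eta(\epsilon)$.

Now let $(\mathbf m,X)$ be feasible, and let $\boldsymbol\zeta\sim\mathcal N(\mathbf m,X-\mathbf m\mathbf m^T)$. Every $Z\in\operatorname{span}\{1,\zeta_i\}$ is Gaussian, possibly degenerate. The Cauchy–Schwarz inequality and Lemma 4.2 give
$$|\mathbb E[Z\zeta_i]|\le\epsilon(\mathbb EZ^2)^{1/2}\le\sqrt{\pi/2}\,\epsilon\,\mathbb E|Z|.$$
By the Hahn–Banach theorem, the functional $Z\mapsto\mathbb E[Z\zeta_i]$ extends with the same bound to all integrable functions of $\zeta_i$. The extension is represented by a function $r_i$ of $\zeta_i$ with $|r_i|\le\sqrt{\pi/2}\,\epsilon$.

The difference $\Delta_i:=r_i-\zeta_i$ is a function of $\zeta_i$ orthogonal to $1$ and $\zeta_i$. Since $\mathbb E[\zeta_j\mid\zeta_i]$ is affine in $\zeta_i$, this difference is orthogonal to every $\zeta_j$. Therefore
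$$\mathbb E\mathbf r=\mathbf m,\qquad\mathbb E\,\mathbf r\mathbf r^T=X+\mathbb E\,\boldsymbol\Delta\boldsymbol\Delta^T\succeq X.$$
As $H\succeq0$, we obtain $\mathbb EQ(\mathbf r)\ge\nabla^T\mathbf m+\operatorname{tr}(HX)/2$. This proves Eq. (9), and the bounds on $R_\infty$ follow.

Sharpness follows from Grothendieck's classical example (see [22]). Take $\nabla=\mathbf 0$ and $\epsilon=1$, and let $H$ be the Gram matrix of $n$ independent uniform unit vectors $\mathbf u_i\in\mathbb R^d$. Choosing $\mathbf m=\mathbf 0$ and $X=H$ gives $2\hat\eta(1)\ge\operatorname{tr}H^2\ge n^2/d$. On the other hand, letting $n\to\infty$ and then $d\to\infty$, the uniform law of large numbers gives
$$2\eta(1)=\max_{\|\mathbf w\|_2=1}\Big(\sum_i|\mathbf u_i^T\mathbf w|\Big)^2=\Big(\frac2\pi+o(1)\Big)\frac{n^2}d .$$
Here $\eta(\epsilon)=\epsilon^2\eta(1)$, so no smaller constant is possible in Eq. (9).

Finally, we prove Eq. (10). The feasible pairs are exactly those of the form $(\Gamma\mathbf e_1,\Gamma\Gamma^T)$, where $\Gamma\in\mathbb R^{n\times(n+K)}$ has rows of Euclidean norm at most $\epsilon$. By Lemma 3.1, twice the objective plus $c^2$ equals $\|\mathbf a\mathbf e_1^T+B^T\Gamma\|_F^2$. Duality for the Frobenius norm gives
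$$\sqrt{2\hat\eta(\epsilon)+c^2}=\max_{\|\Omega\|_F=1}\ \mathbf a^T\Omega\mathbf e_1+\epsilon\sum_i\|(B\Omega)_{i,:}\|_2 .$$
Multiplying $\Omega$ on the right by a suitable orthogonal matrix raises the first term to $\|\Omega^T\mathbf a\|_2$ and leaves the sum unchanged. Setting $Y=\Omega\Omega^T$ yields Eq. (10). ∎
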